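# On the Limits of Small Batches for Graph Neural Networks: Memory Bounds on Every Graph under Independent Node Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch size of about $n/\bar d$ has been recommended for training a graph neural network (GNN) on a graph with $n$ nodes and average degree $\bar d$. The recommendation rests on a variance bound for one estimator, which leaves open whether caches or optimizer state can do better. We study arbitrary algorithms that estimate one coordinate of a layer's gradient from $T$ samples with $S\gtrsim\log T$ bits of memory. Nodes are drawn independently from fixed distributions, each node is expected to appear at least once, and each visit returns a bounded, unbiased, possibly noisy value. For every graph and every such sampler, we show that the optimal worst-case mean squared error has order $(\phi+\Gamma/S)/T$, up to a factor $\log^4T$ in the second term. Here $\phi$ is explicit and $\Gamma$ is the value of a convex program. In this model, $n/d$ is therefore the memory threshold on every $d$-regular graph, up to logarithmic factors. On every graph, ordinary mini-batches of size $S\log^4T$ with retuned sampling weights match any $S$-bit algorithm. We also give a lower bound for one epoch of noiseless values, and examples in which caching beats uniform mini-batches.

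## 1 Introduction

In a conventional neural network, averaging the gradients of many small batches gives the gradient of one large batch. This fails for GNNs. An edge contributes only when both endpoints are in the batch, so splitting a batch loses edges.

The paper *On Batch size Selection for Stochastic Training for Graph Neural Networks*, which we call BSS, quantifies this loss. It scores an estimator by its *pseudo precision rate*, the reciprocal of variance times cost. For a two-layer proxy of the gradient with batch size $m$, it bounds the rate below by $1/(\phi(1+\delta(m)))$, where $\delta(m)$ has order $n/(dm)$ on $d$-regular graphs. This suggests the batch size $n/\bar d$. BSS gives no converse, and leaves methods that cache embeddings to future work. A cache can join nodes from different batches, so a small, well-managed cache might replace a large batch.

In this work, we determine how far a bound of this form can be improved when nodes are sampled independently and visits return bounded noisy values. The term $\phi$ cannot be improved by more than a constant factor. The term that decays with the batch size can be reduced to a quantity $\Gamma/S$, and by at most logarithmic factors beyond that. The lower bound holds for each graph separately. On regular graphs it shows that neither caching nor importance sampling moves the threshold $n/d$ by more than logarithmic factors. On irregular graphs, $n/\bar d$ can be too small by a factor of nearly $n$.

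## 2 Related Work

Independent node sampling underlies FastGCN (Chen et al., 2018) and the node sampler of GraphSAINT (Zeng et al., 2020). Wang et al. (2026) report that uniform node sampling is competitive with samplers that use the graph structure. Liu et al. (2026) analyze batch size and fan-out for mini-batch training. Chen et al. (2017) and Cong et al. (2020) reduce variance by caching embeddings of all nodes. These works, like BSS, study particular algorithms.

Trade-offs between samples and memory are known for collision probability (Crouch et al., 2016), uniformity testing (Diakonikolas et al., 2019), and Boolean functions under random queries (Raz & Zhan, 2020; Dinur, 2024). The closest result we know is in *Optimal Sample Complexity for Streaming Entropy Estimation* (2026). It proves that $\Omega(k/(S\epsilon^2))$ samples are needed for accuracy $\epsilon$ on $k$ symbols. For a perfect matching our bound has this same form, and we do not claim that rate as new. Entropy and collision probability are sums over separate symbols, whereas neighborhoods in a graph overlap. Our contribution is a characterization for every nonnegative matrix and every independent sampler.

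We use several known ideas. Bounding the Fisher information of a quantized Gaussian and then applying the van Trees inequality follows Barnes et al. (2019). Hadar et al. (2019) prove related communication bounds for estimating a correlation. Diakonikolas et al. (2019) stream samples past a small stored set, and use the fact that a small memory says little about the next random index. Crouch et al. (2016) emulate random walks from independent samples. Our use of sines and tensor powers is borrowed from Krivine's proof of Grothendieck's inequality.

## 3 Preliminaries

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes, neighborhoods $N(v)$, and nonnegative normalized adjacency matrix $\tilde A$. On a $d$-regular graph, $\tilde A$ is the adjacency matrix divided by $d$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. Logarithms are natural.

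### 3.1 Gradients of graph neural network models

Consider a layer $H^{l+1}=\sigma(\tilde AH^lW^l)$ and a loss averaged over nodes. Each coordinate of the gradient with respect to $W^l$ has the form
$$Q(g,h)=g^\top Ah,\qquad A=\tilde A/n, \tag{1}$$
where $g_v$ is a back-propagated error and $h_u$ is an activation (BSS, equation (5)). We study (1) itself, of which the estimator in BSS is a proxy. Our main theorem allows any nonzero nonnegative matrix $A$ with at most $n$ rows and at most $n$ columns.

### 3.2 Stochastic training with memory

**Sampling.** A *sampler* is a pair of distributions, $p$ on rows and $q$ on columns. An *instance* assigns to each row $v$ a distribution on $[-1,1]$ with mean $g_v$, and to each column $u$ one with mean $h_u$. Step $t\le T$ reveals nodes $v_t\sim p$ and $u_t\sim q$, together with values $X_t,Y_t$ drawn from their distributions. All draws are independent. The noise in the values models, for example, dropout or sampling in other layers. We assume throughout that
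$$T\ge n,\qquad Tp_v\ge1,\qquad Tq_u\ge1\quad\text{for all }v,u.$$

**Algorithms.** An *$S$-bit algorithm*, for $S\ge1$, keeps a state $M_t\in\{0,1\}^S$. The new state is an arbitrary function of the old state, the values $X_t,Y_t$, all node identities seen so far, and an independent random string $\omega$. The output $\hat Q$ is a function of $M_T$, the node identities and $\omega$. The algorithm knows $A,p,q,T$. Only information about past values costs memory. Gradient accumulation, caches and sketches are all of this form.

**Pseudo precision rate.** Let $R(T,S)$ be the infimum over $S$-bit algorithms of the worst-case value of $\mathbf E(\hat Q-Q)^2$. BSS charges $2\bar d$ for each sampled pair. We drop this common factor and define
$$\rho=\big(\text{number of sampled pairs}\times\text{worst-case mean squared error}\big)^{-1}.$$

## 4 Batch Size and Memory: Theoretical Analysis

All proofs are in Appendix A.

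### 4.1 Variance of the mini-batch estimator

The ordinary estimator with batch size $m$ is
$$\xi_m=\frac1{m^2}\sum_{s,t\le m}\frac{A_{v_su_t}}{p_{v_s}q_{u_t}}X_sY_t .$$
Define
$$\phi=\sum_v\frac{(A\mathbf 1)_v^2}{p_v}+\sum_u\frac{(A^\top\mathbf 1)_u^2}{q_u},\qquad \Gamma_0=\sum_{v,u}\frac{A_{vu}^2}{p_vq_u}.$$
A standard calculation gives
$$\rho(\xi_m)\asymp(\phi+\Gamma_0/m)^{-1}. \tag{2}$$
This is the counterpart of Proposition 4.1 of BSS. As there, $\phi$ sums over pairs of edges with a common endpoint, and the decaying term sums over single edges. After unbiased rounding of the values to signs, a batch occupies $2m$ bits.

### 4.2 The best pseudo precision rate

An algorithm with memory can keep some nodes longer than others. The next quantity optimizes this choice.

**Definition 4.1** *Let*
$$\Gamma=\min_{\kappa,\kappa'}\ \sum_{v,u}\frac{A_{vu}^2}{\kappa_vq_u+p_v\kappa'_u},$$
*where $\kappa$ and $\kappa'$ range over distributions on rows and on columns. We set $0/0=0$, and $a/0=\infty$ for $a>0$.*

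**Theorem 4.1** *For every nonnegative $A$ and every sampler and $T$ as in Section 3.2,*
$$\frac1T\Big(\phi+\frac{\Gamma}{S\log^4T}\Big)\ \lesssim\ R(T,S)\ \lesssim\ \frac1T\Big(\phi+\frac\Gamma S\Big).$$
*The lower bound holds for all $S\ge1$, and the upper bound for $S\ge C\log T$.*

For the lower bound, we turn a dual solution of Definition 4.1 into a Gaussian family of instances with a time scale $w$. We then show that any $w$ consecutive steps add only $O(S\log^2n)$ Fisher information about the parameter of the family, whatever the algorithm stored before.

### 4.3 Guideline for batch size

Theorem 4.1 places the point of diminishing returns at $S=\Gamma/\phi$, up to logarithmic factors. On regular graphs this confirms the guideline of BSS against all algorithms in the model.

**Corollary 4.2** *On every $d$-regular graph and for every sampler, every $S$-bit algorithm has*
$$\rho\lesssim\Big(1+\frac{n}{dS\log^4T}\Big)^{-1},$$
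*while uniform mini-batches have $\rho(\xi_m)\asymp(1+n/(dm))^{-1}$. The same upper bound on $\rho$ holds for graph-wise sampling, in which each step reveals both values of one node drawn from a fixed distribution $\pi$ with $T\min_v\pi_v\ge1$.*

On a general graph, any gain from memory can also be obtained by importance sampling.

**Corollary 4.3** *Let $\kappa,\kappa'$ attain $\Gamma$. Ordinary mini-batches of size $\lceil S\log^4T\rceil$ from the sampler $\big(\frac{p+\kappa}2,\frac{q+\kappa'}2\big)$ have rate at least a constant times that of any $S$-bit algorithm that takes $T$ steps with $(p,q)$.*

For a single epoch, the lower bound needs no noise.

**Corollary 4.4** *Let $A$ be $n\times n$, and compute $\phi,\Gamma$ for the uniform sampler. Suppose the rows and columns arrive once each, in two independent uniformly random orders, with exact values $g_v,h_u\in\{\pm1\}$. Every $S$-bit algorithm has worst-case mean squared error at least*
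$$\frac{c\,\Gamma}{nS\log^5n}-\frac{3\phi}n .$$
*On a $d$-regular graph this is at least $c/(4dS\log^5n)-6/n$.*

The bound also applies to learners that never form a gradient. Regard $g$ as labels and $h$ as features, and consider the regularized one-weight GNN loss
$$F(W)=\frac1{2n}\|g-W\tilde Ah\|^2+\frac{W^2}2 .$$

**Corollary 4.5** *On every $d$-regular graph with the uniform sampler, every algorithm with $S\ge\log T$ bits that outputs a weight $\hat W$ has worst-case excess loss*
$$\mathbf EF(\hat W)-\min F\ \ge\ \frac1T\Big(\frac{c\,n}{dS\log^4T}-C\Big).$$

**Remark 4.1** *Independence of the sampled nodes is essential. On a regular graph, sampling edges estimates (1) with mean squared error $O(1/T)$ using one counter. Our lower bounds do not cover neighbor sampling or ClusterGCN.*

## 5 Examples

### 5.1 Irregular graphs

Let $G$ consist of a perfect matching on $k$ nodes, where $2\le k\le n/2$, and a clique on the rest. Then $n/\bar d=O(1)$. For the uniform sampler,
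$$\phi=2,\qquad \Gamma_0\asymp k,\qquad \Gamma\le k^2/n+2 .$$
The last bound comes from spreading half of each of $\kappa,\kappa'$ evenly over each part.

For $k\asymp\sqrt n$, uniform mini-batches need $m\gtrsim\sqrt n$ to reach a constant rate. A cache of $O(\log T)$ bits reaches it with the same sampler.

For $k=n/2$ we have $n/\bar d=4$. However, inequality (7) below gives $\Gamma\ge n/32$ for every sampler. A constant rate then requires $S\gtrsim n/\log^4T$.

### 5.2 More than two layers

On a $d$-regular graph, let
$$Q_L=\mathbf E\prod_{l=0}^Lx^l_{v_l},$$
where $v_0,\dots,v_L$ is a random walk from a uniform node and $L\ge1$. Such sums arise in the gradient of a ReLU network whose activation pattern is treated as given. Each step now reveals, independently for every layer $l$, a uniform node $v^l_t$ and a value $X^l_t\in[-1,1]$ with conditional mean $x^l_{v^l_t}$. The layer-wise mini-batch estimator is
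$$\frac1m\Big(\frac nm\Big)^L\sum_{t_0,\dots,t_L\le m}\ \prod_{l=0}^LX^l_{t_l}\prod_{l=1}^L\tilde A_{v^{l-1}_{t_{l-1}}v^l_{t_l}}.$$

**Proposition 5.1** *This estimator has $\rho\le(md/n)^L$. If $S\ge C\log T$ and $T\ge\max\{n,\,10L(n/d)\log T\}$, the best rate $\rho^*$ of an $S$-bit algorithm satisfies*
$$1+\frac n{dS\log^4T}\ \lesssim\ \frac1{\rho^*}\ \lesssim\ L\log T\,\Big(L+\frac n{dS}\Big).$$

Below $n/d$, layer-wise batches thus lose a factor exponential in $L$. A better use of memory makes the dependence on $L$ polynomial.

## 6 Conclusion

We characterized, up to logarithmic factors, the best worst-case pseudo precision rate for a gradient coordinate under independent node sampling and bounded memory. The critical memory is $\Gamma/\phi$, which has order $n/d$ for uniform sampling on a regular graph. We leave open whether the logarithmic gap can be closed, and whether the lower bound holds over many epochs when all values are noiseless.

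## A Batch Size and Memory Analysis

We use three known facts.

**Lemma A.1** *Let all $\mathsf X_s,\mathsf Y_t$ be independent, and let $k_{st}$ be a square-integrable function of $(\mathsf X_s,\mathsf Y_t)$. Then*
$$\operatorname{Var}\sum_{s,t}k_{st}\le\sum_s\mathbf E\Big(\sum_t\mathbf E[k_{st}|\mathsf X_s]\Big)^2+\sum_t\mathbf E\Big(\sum_s\mathbf E[k_{st}|\mathsf Y_t]\Big)^2+\sum_{s,t}\mathbf Ek_{st}^2 .$$

This is the orthogonal Hoeffding decomposition, with each variance bounded by a second moment.

**Lemma A.2** (cf. Barnes et al., 2019) *If $\varepsilon$ is a standard Gaussian vector and $M$ takes at most $2^S$ values, then $\mathbf E\|\mathbf E[\varepsilon|M]\|^2\le2S$.*

**Proof:** Let $\mu=\mathbf E[\varepsilon|M=x]$ and $P=\Pr(M=x)$. Jensen's inequality gives
$$e^{\|\mu\|^2}\le\mathbf E[e^{\langle\mu,\varepsilon\rangle}|M=x]\le e^{\|\mu\|^2/2}/P .$$
Hence $\|\mu\|^2\le2\log(1/P)$. Average over $x$. ∎

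**Lemma A.3** (Tropp, 2015, Theorem 5.1.1) *Independent positive semidefinite $n\times n$ matrices $P_t$ with $\|P_t\|\le1$ satisfy $\mathbf E\|\sum_tP_t\|\le(e-1)\|\sum_t\mathbf EP_t\|+\log n$.*

We also use $Q^2\le(\mathbf 1^\top A\mathbf 1)^2\le\phi/2$, which follows from Cauchy–Schwarz.

### A.1 Upper bounds

**Proof of (2):** The estimator is unbiased. Lemma A.1, with $\mathsf X_s=(v_s,X_s)$ and $\mathsf Y_t=(u_t,Y_t)$, bounds its variance by $\phi/m+\Gamma_0/m^2$. If all values are fair signs, the variance equals $\Gamma_0/m^2$. If one side has fair signs and the other is constantly $1$, the variance is at least that side's sum in $\phi$, divided by $m$. ∎

**Proof of the upper bound in Theorem 4.1:** Round every value to a sign without bias, using $\omega$. Let $\kappa,\kappa'$ attain $\Gamma$, and split $A=A'+A''$ with
$$A'_{vu}=A_{vu}\frac{\kappa_vq_u}{\kappa_vq_u+p_v\kappa'_u}.$$
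Then $0\le A'\le A$ entrywise, and $\sum_{v,u} (A'_{vu})^2/(\kappa_vq_u)\le\Gamma$. We estimate $g^\top A'h$ by caching rows. The matrix $A''$ is handled symmetrically by caching columns.

Set $m=S/48$, $T_0=\lfloor T/2\rfloor\ge T/3$, and $\ell_v=\min\{1+\lfloor m\kappa_v/p_v\rfloor,\,T_0\}$. Keep the sign $X_s$ for $\ell_{v_s}$ steps, and compute the unbiased estimator
$$\frac1{T_0}\sum_{s\le T_0}\ \sum_{t=s+1}^{s+\ell_{v_s}}\frac{A'_{v_su_t}X_sY_t}{p_{v_s}q_{u_t}\ell_{v_s}} .$$
Write $k_{st}$ for its terms, including the factor $1/T_0$. Then
$$\Big|\sum_t\mathbf E[k_{st}|\mathsf X_s]\Big|\le\frac{(A\mathbf 1)_{v_s}}{T_0p_{v_s}},\qquad\Big|\sum_s\mathbf E[k_{st}|\mathsf Y_t]\Big|\le\frac{(A^\top\mathbf 1)_{u_t}}{T_0q_{u_t}} .$$
So the first two sums in Lemma A.1 are $O(\phi/T)$. Since $1/(p_v\ell_v)\le1/(m\kappa_v)+3$, the third is at most
$$\frac1{T_0}\sum_{v,u}\frac{(A'_{vu})^2}{p_vq_u\ell_v}\le\frac{\Gamma/m+3\phi}{T_0}.$$

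It remains to count bits. At any time, the number of cached row signs is a sum of independent indicators with mean at most $\sum_vp_v\ell_v\le m+1\le S/24$. By the Chernoff bound, it exceeds $S/4$ with probability at most $2^{-S/4}$. The probability that either cache ever exceeds this size is at most $2T2^{-S/4}\le1/T$. This event is determined by the node identities. We output $0$ when it occurs, which adds at most $\phi/T$ to the error.

Round the increment of the running sum at each step to a multiple of $\sqrt\phi/T^2$. This changes the output by at most $\sqrt\phi/T$. The sum is $O(T^4\sqrt\phi)$ in absolute value, so it needs $O(\log T)\le S/2$ bits. ∎

### A.2 The term $\phi$

By symmetry, assume that the sum over rows in $\phi$, call it $\phi_1$, is at least $\phi/2$. Let all column values be $1$. Consider two instances whose row values are signs with means $\delta_v$ and $-\delta_v$ respectively, where
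$$\delta_v=\frac{(A\mathbf 1)_v}{8p_v\sqrt{T\phi_1}}\le\frac1{8\sqrt{Tp_v}}\le\frac18 .$$
The Kullback–Leibler divergence between the two streams is at most $4T\sum_vp_v\delta_v^2=1/16$. The targets are $\pm\sqrt{\phi_1/T}/8$. Pinsker's inequality and the two-point method give $R(T,S)\gtrsim\phi/T$.

### A.3 A hard family on every graph

Let $\mathcal K_w$ be the set of matrices $K_{vu}=\langle a_v,b_u\rangle$, where the vectors lie in the unit ball of a Euclidean space and satisfy
$$\sum_vp_va_va_v^\top\preceq I/w,\qquad\sum_uq_ub_ub_u^\top\preceq I/w . \tag{3}$$
Projecting onto the span of the $a_v$ shows that the space can be taken to be $\mathbb R^n$. Hence $D_w=\max_{K\in\mathcal K_w}\langle A,K\rangle$ is attained.

The set $\mathcal K_w$ is closed under negation. It is also closed under entrywise powers $K^{\circ j}$ for $j\ge1$. To see this, use the vectors $a_v^{\otimes j},b_u^{\otimes j}$ and the inequality $(aa^\top)^{\otimes j}\preceq aa^\top\otimes I$ for $\|a\|\le1$.

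**Lemma A.4** *There is an integer $1\le w\le T$ with $wD_w^2\gtrsim\Gamma/\log^2T$.*

**Proof:** For a matrix $B$, put $r_1(B)=\max_v\sum_uq_uB_{vu}^2$ and $r_2(B)=\max_u\sum_vp_vB_{vu}^2$. Apply $a^2/y=\sup_b(2ab-yb^2)$ to each term of $\Gamma$. The resulting objective is concave in $B$ and affine in $(\kappa,\kappa')$, which ranges over a compact convex set. The minimax theorem, followed by optimization of the scale of $B$, gives
$$\Gamma=\sup_B\big[2\langle A,B\rangle-r_1(B)-r_2(B)\big]=\max\{\langle A,B\rangle^2:\ r_1(B)+r_2(B)=1\}.$$
Fix a maximizer with $\langle A,B\rangle=\sqrt\Gamma$. Take a singular value decomposition $B_{vu}=\sum_is_if_i(v)e_i(u)$, with the $f_i$ orthonormal in $L^2(p)$ and the $e_i$ orthonormal in $L^2(q)$. The bounds $r_1,r_2\le1$ give
$$\sum_is_i^2f_i(v)^2\le1,\qquad\sum_is_i^2e_i(u)^2\le1,\qquad s_i\le1 .$$

Let $k$ be the largest integer with $4^k\le T$. For $0\le j<k$, band $j$ consists of the indices with $2^{-j-1}<s_i\le2^{-j}$. Band $k$ consists of those with $s_i\le2^{-k}$. For some $j$, the part $B^{(j)}$ of the decomposition in band $j$ has $\langle A,B^{(j)}\rangle\ge\sqrt\Gamma/(k+1)$. With $i$ ranging over that band, set
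$$a_v=(s_if_i(v))_i,\qquad b_u=(2^{-j-1}e_i(u))_i,\qquad w=4^j .$$
Then (3) holds and $\|a_v\|\le1$. If $j<k$, then $\|b_u\|\le1$ because $2^{-j-1}<s_i$. If $j=k$, Bessel's inequality gives $\|b_u\|^2\le4^{-k-1}/q_u\le4^{-k-1}T\le1$. Finally, $\langle a_v,b_u\rangle=B^{(j)}_{vu}/(2\sqrt w)$. ∎

Fix this $w$, and fix vectors in $\mathbb R^n$ whose matrix $K$ attains $D_w$. Let $z,z'$ be independent standard Gaussian vectors in $\mathbb R^n$. For $\theta\in[0,1]$, put
$$z_\theta=z\sin\theta+z'\cos\theta,\qquad\dot z_\theta=z\cos\theta-z'\sin\theta .$$
With independent standard Gaussian noise $\eta_t,\varepsilon_t$, define
$$X_t=e^{(\|a_{v_t}\|^2-1)/2}\sin(\langle a_{v_t},z\rangle+\eta_t),\qquad Y_t=e^{(\|b_{u_t}\|^2-1)/2}\sin(\langle b_{u_t},z_\theta\rangle+\varepsilon_t).$$
Each choice of $(\theta,z,z')$ is a valid instance, with means
$$g_v=e^{\|a_v\|^2/2-1}\sin\langle a_v,z\rangle,\qquad h_u=e^{\|b_u\|^2/2-1}\sin\langle b_u,z_\theta\rangle .$$
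Centered jointly Gaussian variables satisfy $\mathbf E[\sin x\sin y]=e^{-(\mathbf Ex^2+\mathbf Ey^2)/2}\sinh(\mathbf Exy)$. Thus $\mathbf E_\theta Q=e^{-2}\sum_{v,u}A_{vu}\sinh(K_{vu}\sin\theta)$. The closure properties of $\mathcal K_w$ give
$$\frac{d}{d\theta}\mathbf E_\theta Q=e^{-2}\cos\theta\sum_{j\ge0}\frac{\sin^{2j}\theta}{(2j)!}\langle A,K^{\circ(2j+1)}\rangle\ \ge\ e^{-2}\cos(1)\,(2-\cosh1)\,D_w\ \gtrsim D_w . \tag{4}$$

### A.4 Information retained by the algorithm

Fix an $S$-bit algorithm. Let $\mathcal G$ be the $\sigma$-field generated by $z,z',\omega$ and all node identities. Define the score and its conditional mean by
$$Z=\sum_{t\le T}\varepsilon_t\langle b_{u_t},\dot z_\theta\rangle,\qquad\hat Z=\mathbf E_\theta[Z\,|\,\mathcal G,M_T].$$

**Lemma A.5** *For every $\theta$, we have $\mathbf E_\theta\hat Z^2\lesssim(T/w)\,S\log^2n$.*

**Proof:** *Step 1: reduction to one window.* Cut the stream into at most $2T/w$ consecutive windows of length at most $w$. Let $Z_k$ be the part of $Z$ from window $k$, and let $M^{(k)}$ be the state at the end of that window.

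Given $\mathcal G$, prescribing all the $M^{(k)}$ imposes a separate condition on the noise of each window. These blocks of noise are independent. Hence the conditional mean of $Z_k$ given $\mathcal G$ and all these states is
$$\bar Z_k=\mathbf E[Z_k|\mathcal G,M^{(k-1)},M^{(k)}].$$
Each $\bar Z_k$ has mean zero given $\mathcal G,M^{(0)},\dots,M^{(k-1)}$, so the $\bar Z_k$ are orthogonal. By Jensen's inequality, $\mathbf E\hat Z^2\le\sum_k\mathbf E\bar Z_k^2$. It suffices to prove $\mathbf E\bar Z_k^2\lesssim S\log^2n$.

*Step 2: splitting the score.* Fix a window and renumber its steps $1,\dots,w'$. It starts in state $M_0$ and ends in state $M_{w'}$. Let $\eta,\varepsilon\in\mathbb R^{w'}$ be its noise. Let $U_a,U_b$ be the matrices with rows $a_{v_t},b_{u_t}$, and put $\lambda_a=\|U_a\|^2$ and $\lambda_b=\|U_b\|^2$. These two variables are independent. By (3) and Lemma A.3, each has mean at most $2+\log n$. Write
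$$Z_k=\varepsilon^\top\zeta+\cos\theta\;\varepsilon^\top U_bU_a^\top\eta,\qquad\text{where }\ \zeta=U_b\dot z_\theta-\cos\theta\;U_bU_a^\top\eta . \tag{5}$$

Given the nodes, the values in the window are functions of $\varepsilon$ and $\Lambda=(U_az+\eta,\ z_\theta)$. The pair $(\zeta,\Lambda)$ is conditionally Gaussian, and
$$\operatorname{Cov}(\zeta,U_az+\eta)=\cos\theta\,U_bU_a^\top-\cos\theta\,U_bU_a^\top=0,\qquad\operatorname{Cov}(\zeta,z_\theta)=0 .$$
So, given the nodes, $\omega$ and $\Lambda$, the vector $\zeta$ is a centered Gaussian with covariance
$$\Sigma=U_bU_b^\top+\cos^2\theta\;U_bU_a^\top U_aU_b^\top\preceq\sigma^2I,\qquad\sigma^2=\lambda_b(1+\lambda_a).$$

*Step 3: the first term of (5).* Let $\mathcal F$ be generated by $\mathcal G,\eta,M_0$. It determines $\zeta$ and is independent of $\varepsilon$. Put $\mu=\mathbf E[\varepsilon|\mathcal F,M_{w'}]$.

The final state is a function of the nodes, $\omega$, $\Lambda$, $M_0$ and $\varepsilon$. Therefore $\mathbf E[\mu\mu^\top|\mathcal F]=J_{M_0}$, where for each starting state $x$ the matrix $J_x$ is determined by the nodes, $\omega$ and $\Lambda$. Jensen's inequality gives $0\preceq J_x\preceq I$, and Lemma A.2 gives $\operatorname{tr}J_x\le2S$.

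Condition on the nodes, $\omega$ and $\Lambda$. We may assume $\sigma>0$, since otherwise $\zeta=0$. The eigenvalues $y_i$ of $\Sigma^{1/2}J_x\Sigma^{1/2}/(2\sigma^2)$ lie in $[0,1/2]$ and sum to at most $S$. Hence
$$\mathbf E\exp\Big(\frac{\zeta^\top J_x\zeta}{4\sigma^2}\Big)=\prod_i(1-y_i)^{-1/2}\le e^S .$$
Summing over the $2^S$ states and using Jensen's inequality gives $\mathbf E\max_x\zeta^\top J_x\zeta\le8\sigma^2S$. Removing the conditioning,
$$\mathbf E\big(\mathbf E[\varepsilon^\top\zeta\,|\,\mathcal F,M_{w'}]\big)^2=\mathbf E\,\zeta^\top J_{M_0}\zeta\le8S\,\mathbf E\sigma^2\lesssim S\log^2n .$$
Conditioning on only $\mathcal G,M_0,M_{w'}$ cannot increase the left side.

*Step 4: the second term of (5).* Put
$$\alpha_t=\sum_{s\le t}\eta_sa_{v_s},\qquad\beta_t=\sum_{s\le t}\varepsilon_sb_{u_s},\qquad\gamma_t=\langle\alpha_t,\beta_t\rangle ,$$
so that $\gamma_{w'}=\varepsilon^\top U_bU_a^\top\eta$. Let $\hat\alpha_t,\hat\beta_t,\hat\gamma_t$ be their conditional means given $\mathcal G,M_0,M_t$. The conditional mean of $\gamma_t$ given $\mathcal G,M_0,M_{t-1},\eta_t,\varepsilon_t$ is
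$$\hat\gamma_{t-1}+\varepsilon_t\langle b_{u_t},\hat\alpha_{t-1}\rangle+\eta_t\langle a_{v_t},\hat\beta_{t-1}\rangle+\eta_t\varepsilon_t\langle a_{v_t},b_{u_t}\rangle .$$
These four terms are orthogonal, and this conditioning determines $M_t$. Thus
$$\mathbf E\hat\gamma_t^2\le\mathbf E\hat\gamma_{t-1}^2+\mathbf E\langle b_{u_t},\hat\alpha_{t-1}\rangle^2+\mathbf E\langle a_{v_t},\hat\beta_{t-1}\rangle^2+\mathbf E\langle a_{v_t},b_{u_t}\rangle^2 . \tag{6}$$

The nodes from step $t$ onward are independent of $z,z',\omega$ and the earlier stream, taken jointly. So $\hat\alpha_{t-1}$ is independent of $u_t$. By (3), and by Lemma A.2 applied to $(\eta_s)_{s<t}$ conditionally on $\mathcal G,M_0$,
$$\mathbf E\langle b_{u_t},\hat\alpha_{t-1}\rangle^2\le\frac{\mathbf E\|\hat\alpha_{t-1}\|^2}w\le\frac{2S\,\mathbf E\lambda_a}w .$$
The next term of (6) is bounded in the same way, and the last is at most $1/w$. Summing over at most $w$ steps gives $\mathbf E\hat\gamma_{w'}^2\lesssim S\log n$. Together with Step 3, this proves the lemma. ∎

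**Proof of the lower bound in Theorem 4.1:** Let the algorithm have worst-case mean squared error $\mathcal E$. We may clip its output so that $|\hat Q|\le\mathbf 1^\top A\mathbf 1$. Put $\Delta=\hat Q-Q$.

The output depends on $\theta$ only through the means of the unit-variance Gaussians $\langle b_{u_t},z_\theta\rangle+\varepsilon_t$. Differentiating their density gives $\frac d{d\theta}\mathbf E_\theta\hat Q=\mathbf E_\theta[\hat QZ]$. This equals $\mathbf E_\theta[\Delta\hat Z]$, because $\mathbf E_\theta[QZ]=0$ and $\Delta$ is determined by $\mathcal G$ and $M_T$.

We now use the van Trees argument with the density $\nu(\theta)=2\sin^2(\pi\theta)$ on $[0,1]$. It vanishes at both endpoints and has $\int(\nu')^2/\nu=4\pi^2$. By (4), integration by parts and Cauchy–Schwarz,
$$D_w\lesssim\int\nu\,\frac d{d\theta}\mathbf E_\theta Q=\int\nu\,\mathbf E_\theta[\Delta\hat Z]+\int\nu'\,\mathbf E_\theta\Delta\le\sqrt{\mathcal E}\,\Big(\sup_\theta\sqrt{\mathbf E_\theta\hat Z^2}+2\pi\Big).$$
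Lemmas A.4 and A.5, with $w\le T$ and $n\le T$, yield
$$\mathcal E\gtrsim\frac{wD_w^2}{TS\log^2n}\gtrsim\frac\Gamma{TS\log^4T}.$$
Section A.2 supplies the other term. ∎

### A.5 Consequences

**Proof of Corollary 4.2:** Suppose $A$ has $N$ entries equal to $a$, with at most $d$ of them in any row or column. Put $x_v=p_v+\kappa_v$ and $y_u=q_u+\kappa'_u$. Each denominator in $\Gamma$ is at most $x_vy_u$. Summing over the $N$ entries, we have $\sum x_v\le2d$ and $\sum y_u\le2d$. Hölder's inequality gives $N^3\le(\sum x_v)(\sum y_u)\sum1/(x_vy_u)$, so
$$\Gamma\ge\frac{a^2N^3}{4d^2}. \tag{7}$$
For a $d$-regular graph, $a=1/(nd)$ and $N=nd$. Hence $\Gamma\ge n/(4d)$. Also $\phi\ge2(\mathbf 1^\top A\mathbf 1)^2=2$. For the uniform sampler, $\phi=2$ and $\Gamma_0=n/d$. Apply Theorem 4.1 and (2).

For graph-wise sampling, choose a cut $(V_1,V_2)$ with at least $nd/4$ edges. Set $g=0$ off $V_1$ and $h=0$ off $V_2$. Let $p$ and $q$ be $\pi$ conditioned on $V_1$ and on $V_2$. From a sampled pair, forward the row with probability $\pi(V_1)$ and the column otherwise. This simulates the graph-wise stream. The submatrix of $A$ on $V_1\times V_2$ has $\phi\ge1/8$, and (7) gives $\Gamma\ge n/(256d)$. Apply Theorem 4.1 to this submatrix. ∎

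**Proof of Corollary 4.3:** For the new sampler, the two quantities in (2) are at most $2\phi$ and $4\Gamma$. Compare with the lower bound in Theorem 4.1. ∎

**Proof of Corollary 4.4:** Let a one-epoch algorithm have worst-case error $\mathcal E$. We run it on a uniform stream from Section 3.2. Wait for a row not yet accepted, round its value to a sign without bias, and store the sign. Then wait for a column not yet accepted, round its value, and feed the pair to the algorithm. Repeat this $n$ times, using one extra bit.

On an infinite stream, this produces two independent uniform orders. The accepted signs $g'_v,h'_u$ are independent of each other and of the orders, and have means $g_v,h_u$. Lemma A.1 gives
$$\mathbf E\big(Q(g',h')-Q(g,h)\big)^2\le\|A\mathbf 1\|^2+\|A^\top\mathbf 1\|^2+\|A\|_F^2\le2\phi/n .$$
The running time is the sum of two coupon collector times. It exceeds $T=2\lceil2n\log n\rceil$ with probability at most $2/n$, and in that case we output $0$. Hence $R(T,S+1)\le2\mathcal E+5\phi/n$. Apply Theorem 4.1. ∎

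**Proof of Corollary 4.5:** The minimizer of $F$ is $W^*(g,h)=Q(g,h)/(1+\|\tilde Ah\|^2/n)$, and $F(W)-\min F\ge(W-W^*)^2/2$. A learner with worst-case excess loss $\mathcal E$ therefore estimates $W^*$ with mean squared error at most $2\mathcal E$.

Run two copies of the learner with features $h'=(h+3\cdot\mathbf 1)/4$, one with labels $g$ and one with labels $\mathbf 1$. Writing bars for averages over nodes, we have
$$Q(g,h)=4\,\overline{h'}\;\frac{W^*(g,h')}{W^*(\mathbf 1,h')}-3\bar g .$$
The denominator lies in $[1/4,1]$, and the other three quantities lie in $[-1,1]$. The formula is $O(1)$-Lipschitz on these ranges. Counters with $O(\log T)$ bits estimate the two averages with mean squared error $O(1/T)$. Clipping all four estimates to their ranges gives $R(T,2S+O(\log T))\lesssim\mathcal E+1/T$. Apply Corollary 4.2. ∎

**Proof of Proposition 5.1:** If all values are fair signs, the $m^{L+1}$ terms of the mini-batch estimator are orthogonal. Each has second moment $m^{-2}(n/(m^2d))^L$. The variance is then $m^{-1}(n/(md))^L$, which proves the first claim. The lower bound on $1/\rho^*$ follows from Corollary 4.2 by setting all values in layers $l\ge2$ to $1$.

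For the algorithm, round values to signs without bias. Put $m=\min\{\lfloor S/2\rfloor,\lceil n/d\rceil\}$ and $\ell=\lceil3(n/d)\log T\rceil$. A round starts $m$ walkers at $m$ successive samples from layer $0$, and then runs $L$ phases of $\ell$ steps each. In phase $l$, each walker moves to the first sampled node of layer $l$ that is adjacent to it, and multiplies its sign by that sample's value. We output the average final sign over all walkers and all complete rounds.

A round has length $\tau=m+L\ell\le10L(n/d)\log T\le T$. Positions are determined by node identities, so $m$ bits and one counter suffice. Some walker fails to find a neighbor with probability at most $TL\,e^{-\ell d/n}\le1/T$, and in that case we output $0$. At an additive cost of $1/T$, we may thus analyze the process in which each phase is extended by its own infinite stream. Each walker is then unbiased for $Q_L$, and the rounds are independent.

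Consider two walkers at $v,v'$, and let $\alpha=|N(v)\cap N(v')|/d$. We claim that their joint step, including the values, is within total variation distance $4\alpha$ of two independent steps. This is trivial if $\alpha=1$. Otherwise, the first samples in $N(v)\setminus N(v')$ and in $N(v')\setminus N(v)$ are independent. Each walker takes its corresponding sample with probability $1-\alpha$. The law of that sample is within distance $\alpha$ of the law of a step. The claim follows.

Couple the two walkers, step by step, with two independent walks. The independent walks have independent uniform positions, for which $\mathbf E\alpha=d/n$. The coupling therefore fails with probability at most $4Ld/n$, and the two final signs have covariance at most $8Ld/n$. There are at least $T/(2\tau)$ rounds, so the mean squared error is at most
$$\frac{2\tau}T\Big(\frac1m+\frac{8Ld}n\Big)+\frac1T\ \lesssim\ \frac{L\log T}T\Big(L+\frac n{dS}\Big).\qquad∎$$
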